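# THE RESOLVENT SEQUENCE OF THE MANN TYPE PROXIMAL POINT ALGORITHM IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Mann type proximal point algorithm for proper lower semicontinuous convex functions having minimizers in Hadamard spaces. We determine exactly the coefficients for which the iterates and their resolvents always Δ-converge to a common minimizer. For coefficients that always make the iterates Δ-converge to a minimizer, we also find the worst-case distance from this limit to a Δ-cluster point of the resolvents. Relative to the initial distance from the set of minimizers, it is either $0$ or $1/2$. In Hilbert spaces the coefficient condition is the same, but the two values are $0$ and $\sqrt2-1$.

2020 *Mathematics Subject Classification.* 47J25, 47H09, 53C23, 90C25.

*Key words and phrases.* Convex function, counterexample, Hadamard space, Mann iteration, proximal point algorithm, resolvent.

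## 1. Introduction

The proximal point algorithm of Martinet [17] and Rockafellar [20] minimizes a convex function by applying its resolvents one after another. Let $X$ be a Hadamard space and let $\Gamma_0(X)$ be the class of proper lower semicontinuous convex functions $X\to\,]-\infty,\infty]$. By the work of Jost [14] and Mayer [18], the resolvent
$$J_{\lambda f}x=\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1{2\lambda}d(y,x)^2\Big\}$$
is well defined and nonexpansive for $f\in\Gamma_0(X)$ and $\lambda>0$. Bačák carried the weak convergence theorem of Brézis and Lions [6] over to this setting.

**Theorem 1.1** ([1, Theorem 1.4]). *If $f\in\Gamma_0(X)$ has a minimizer, $\lambda_n>0$, and $\sum_n\lambda_n=\infty$, then every sequence satisfying $x_{n+1}=J_{\lambda_nf}x_n$ Δ-converges to a minimizer of $f$.*

Relaxed forms of the algorithm were studied in Hilbert spaces by Eckstein and Bertsekas [10] and by Kamimura and Takahashi [15]. In a Hadamard space, the relaxed or Mann type algorithm starts from $x_1\in X$ and produces two sequences,
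$$z_n=J_{\lambda_nf}x_n,\qquad x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)z_n\qquad(n=1,2,\dots),\tag{1.1}$$
where $\alpha_n\in[0,1[$ and $\lambda_n>0$. We call $\{z_n\}$ the *resolvent sequence*. Kimura and Kohsaka proved a convergence theorem for both sequences.

**Theorem 1.2** ([16, Theorem 4.2 (ii)]). *If $f\in\Gamma_0(X)$ has a minimizer, $\sum_n(1-\alpha_n)\lambda_n=\infty$, and $\sup_n\alpha_n<1$, then $\{x_n\}$ and $\{z_n\}$ Δ-converge to a common minimizer of $f$.*

Chaipunya and Kohsaka [8] recently studied such algorithms for monotone vector fields. Further sufficient conditions in Hilbert spaces can be found in [9, 19].

In Theorem 1.2, the assumption $\sup_n\alpha_n<1$ forces $d(x_n,z_n)\to0$. Without this property, Δ-convergence of $\{x_n\}$ does not obviously pass to $\{z_n\}$, since resolvents need not be weakly continuous. A similar difficulty occurs for the shadow sequence of the Douglas–Rachford method, where Svaiter [21] showed that weak convergence nevertheless holds. The counterexamples of Güler [12] and of Bauschke, Matoušková, and Reich [3] concern strong convergence and do not decide the question for (1.1).

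We find the exact range of coefficients for which the conclusion of Theorem 1.2 holds, and we measure its failure. Put $t_n=1-\alpha_n$. For $\mu,c>0$, define
$$W_n(\mu)=\sum_{k=1}^{n-1}t_k\min\Big\{1,\frac{\lambda_k}{\mu}\Big\},\qquad \tau_n(c)=\min\{\mu\ge1:W_n(\mu)\le c\},$$
$$L_n(c)=\sum_{k\ge n,\ \tau_k(c)<\lambda_n}t_k\min\Big\{1,\frac{\lambda_k}{\tau_k(c)}\Big\}.$$
Informally, $\tau_n(c)$ is the scale of resolvent parameters that the algorithm has reached at time $n$, and $L_n(c)$ measures how long it takes to catch up with $\lambda_n$. Consider the conditions
$$\sum_{n=1}^\infty t_n\min\{1,\lambda_n\}=\infty,\tag{A}$$
$$\sup_nL_n(c)<\infty\quad\text{for some }c>0.\tag{B}$$
Our main results, all for functions having a minimizer, are as follows.

- The conclusion of Theorem 1.2 holds for all $X$, $f$, and $x_1$ if and only if (A) and (B) hold. Both conditions are necessary already for convex functions on $\ell^2$ with Lipschitz gradient (Theorem 6.1).
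- Under (A), the sequence $\{x_n\}$ Δ-converges to a minimizer $x_\infty$, and every Δ-cluster point of $\{z_n\}$ is a minimizer within $\frac12d(x_1,\operatorname{argmin}_Xf)$ of $x_\infty$. In Hilbert spaces, $1/2$ can be replaced by $\sqrt2-1$ (Lemma 3.2 and Theorem 4.1).
- For *every* pair of coefficient sequences satisfying (A) but not (B), both constants are best possible (Theorem 5.5).

For instance, let $\alpha_n=n/(n+1)$. Each of the choices $\lambda_n=n+1$ and $\lambda_n=n^2$ satisfies (A) and (B). If the second is used when $n$ is a power of $2$ and the first otherwise, then $\{z_n\}$ can fail to converge weakly in $\ell^2$, although $\{x_n\}$ converges weakly to a minimizer.

The convergence of $\{x_n\}$ under (A) is a simple preliminary step. To our knowledge, the failure of weak convergence of $\{z_n\}$ under (A), condition (B), and the two constants are new. Our examples use the known device of turning a vector through many small angles with little loss of length; see Genel and Lindenstrauss [11], Hundal [13], and, recently, Bauschke and Tung [4]. Building a convex counterexample from a nested sequence of convex sets is also a known strategy; see, for instance, [5].

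## 2. Preliminaries

We refer to [2, 7] for the standard facts in this section. In a Hadamard space $X$, the point of the segment $[x,y]$ at distance $(1-\alpha)d(x,y)$ from $x$ is written $\alpha x\oplus(1-\alpha)y$. We have
$$d(\alpha x\oplus(1-\alpha)y,w)^2\le\alpha d(x,w)^2+(1-\alpha)d(y,w)^2-\alpha(1-\alpha)d(x,y)^2,\tag{2.1}$$
$$d(\alpha x\oplus(1-\alpha)y,\alpha x'\oplus(1-\alpha)y')\le\alpha d(x,x')+(1-\alpha)d(y,y').\tag{2.2}$$
If $K$ is nonempty, closed, and convex, then $d(\cdot,K)$ is convex and the metric projection $P_K$ is nonexpansive. Moreover, $P_Ky=P_Kx$ for $y\in[x,P_Kx]$.

For $f\in\Gamma_0(X)$, $\lambda>0$, and $x,y\in X$, we have
$$d(J_{\lambda f}x,y)^2+d(J_{\lambda f}x,x)^2+2\lambda f(J_{\lambda f}x)\le d(x,y)^2+2\lambda f(y).\tag{2.3}$$
See [2, Section 2.2]; the proof of [16, (3.1)] also gives this for arbitrary $y$.

A bounded sequence $\{v_n\}$ *Δ-converges* to $v$ if, for every subsequence $\{v_{n_i}\}$, the point $v$ is the only minimizer of $\limsup_id(\cdot,v_{n_i})$. In Hilbert spaces this is weak convergence. The Δ-limits of subsequences are called Δ-cluster points and form the set $\omega_\Delta(\{v_n\})$. These notions are unaffected by perturbations whose size tends to zero.

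**Lemma 2.1** ([2, Proposition 3.1.2 and Lemma 3.2.3], [16, Lemma 2.6]). *Let $\{v_n\}$ be a bounded sequence in a Hadamard space $X$.*

(i) *The set $\omega_\Delta(\{v_n\})$ is nonempty.*

(ii) *If $\{d(v,v_n)\}$ converges for every $v\in\omega_\Delta(\{v_n\})$, then $\{v_n\}$ Δ-converges.*

(iii) *If $\{v_n\}$ Δ-converges to $v$, then $f(v)\le\liminf_nf(v_n)$ for all $f\in\Gamma_0(X)$. In particular, closed convex sets contain the Δ-limits of their sequences.*

The next lemma is a variant of the Δ-lower semicontinuity of the metric. Its proof uses the familiar description of Δ-convergence by projections onto segments; see [2, Chapter 3].

**Lemma 2.2.** *If $\{v_n\}$ and $\{w_n\}$ Δ-converge to $v$ and $w$ in a Hadamard space and $s\in[0,1]$, then*
$$d(v,w)\le\liminf_{n\to\infty}d(sv_n\oplus(1-s)v,w_n).$$

*Proof.* Let $P$ be the projection onto $[v,w]$. If $Pv_{n_i}\to y$, then $d(v_n,Pv_n)\le d(v_n,v)$ gives $\limsup_id(v_{n_i},y)\le\limsup_id(v_{n_i},v)$, so $y=v$. By compactness, $Pv_n\to v$. Likewise $Pw_n\to w$.

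Put $v_n'=sv_n\oplus(1-s)Pv_n$. Since $Pv_n'=Pv_n$, we have $d(Pv_n,Pw_n)\le d(v_n',w_n)$. By (2.2), the distance from $v_n'$ to $sv_n\oplus(1-s)v$ tends to zero, and the assertion follows. □

**Lemma 2.3** ([7, Theorem II.11.1 and Corollary II.3.11]). *Let two Hadamard spaces $X_1,X_2$ be glued by an isometry between nonempty closed convex subsets, and let $F$ be the identified subset. Put $d(x,y)=\inf_{a\in F}(d(x,a)+d(a,y))$ for $x\in X_1$ and $y\in X_2$. The result is a Hadamard space containing $X_1$ and $X_2$ as closed convex subsets. Also, the completion of a CAT(0) space is a Hadamard space.*

We finally record some elementary properties of the coefficients. We have $0\le W_{n+1}(\mu)-W_n(\mu)\le1$. For fixed $n$, the function $W_n$ is continuous, nonincreasing, and tends to zero at infinity, while $\mu W_n(\mu)$ is nondecreasing in $\mu$. Consequently, for $0<\varepsilon<1$,
$$W_n(\mu)\ge1/\varepsilon\ \text{ and }\ W_n(\mu')\le\varepsilon\quad\Longrightarrow\quad\mu\le\varepsilon^2\mu'.\tag{2.4}$$
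The number $\tau_n(c)$ is nondecreasing in $n$ and nonincreasing in $c$. Thus $L_n(c)$ is nondecreasing in $c$.

Under (A), we have $W_n(\mu)\to\infty$ for each $\mu$. Hence $\tau_n(c)\to\infty$, and $W_n(\tau_n(c))=c$ for large $n$. The indices occurring in $L_n(c)$ then form a finite interval, which is empty or begins at $n$.

## 3. Convergence of the iterates and their resolvents

In Sections 3 and 4, $X$ is a Hadamard space, $f\in\Gamma_0(X)$, the set $C=\operatorname{argmin}_Xf$ is nonempty, and $\{x_n\}$, $\{z_n\}$ are given by (1.1). We normalize $\min f=0$.

We use the following rescaling of the Moreau envelope:
$$E_\mu(x)=\min_{y\in X}\sqrt{d(x,y)^2+2\mu f(y)}\qquad(\mu>0).$$
It is nondecreasing in $\mu$. It is also $1$-Lipschitz in $x$, being an infimum of $1$-Lipschitz functions. The definition gives
$$d(x,J_{\mu f}x)^2+2\mu f(J_{\mu f}x)=E_\mu(x)^2\le d(x,C)^2,\tag{3.1}$$
$$\min\{1,\lambda/\mu\}E_\mu(x)^2\le E_\lambda(x)^2.\tag{3.2}$$

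**Lemma 3.1.** *For $y\in X$ and $n\in\mathbb N$,*
$$d(x_{n+1},y)^2\le d(x_n,y)^2-t_nE_{\lambda_n}(x_n)^2+2t_n\lambda_nf(y).\tag{3.3}$$
*The numbers $R_n=\sum_{k\ge n}t_kE_{\lambda_k}(x_k)^2$ are finite and tend to zero. If $m\le n$ and $\mu>0$, then*
$$\big(W_n(\mu)-W_m(\mu)\big)E_\mu(x_n)^2\le R_m.\tag{3.4}$$

*Proof.* Inequality (3.3) follows from (2.1), (2.3), and (3.1). Summing it with $y\in C$ gives $R_1<\infty$.

The mapping $T_ny=\alpha_ny\oplus t_nJ_{\lambda_nf}y$ is nonexpansive by (2.2). Since $f(J_{\lambda_nf}y)\le f(y)$, convexity gives $f(T_ny)\le f(y)$. Hence, for every $y$,
$$E_\mu(x_{n+1})^2\le d(T_nx_n,T_ny)^2+2\mu f(T_ny)\le d(x_n,y)^2+2\mu f(y).$$
Thus $E_\mu(x_n)$ is nonincreasing in $n$. By (3.2),
$$t_k\min\{1,\lambda_k/\mu\}E_\mu(x_n)^2\le t_kE_{\lambda_k}(x_k)^2\qquad(m\le k<n).$$
Summation gives (3.4). □

**Lemma 3.2.** *Suppose that (A) holds. Then $\{x_n\}$ Δ-converges to some $x_\infty\in C$, the sequence $\{z_n\}$ is bounded, and*
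$$x_\infty\in\omega_\Delta(\{z_n\})\subset C.$$
*The limit $r=\lim_nd(x_n,x_\infty)$ exists and satisfies $r\le d(x_1,C)$.*

*Proof.* For $u\in C$, the sequence $\{d(x_n,u)\}$ is nonincreasing by (3.3), and $d(z_n,u)\le d(x_n,u)$. By (A) and (3.4), $E_\mu(x_n)\to0$ for each $\mu$. In particular, $d(x_n,J_fx_n)\to0$ and $f(J_fx_n)\to0$. Lemma 2.1 shows first that $\omega_\Delta(\{x_n\})\subset C$, and then that $\{x_n\}$ Δ-converges to some $x_\infty\in C$. The definition of the Δ-limit gives
$$r\le\lim_nd(x_n,P_Cx_1)\le d(x_1,C).$$

Since $\sum_nt_n=\infty$ and $\sum_nt_nd(x_n,z_n)^2\le R_1$, we have $\liminf_nd(x_n,z_n)=0$. Hence $x_\infty\in\omega_\Delta(\{z_n\})$.

Any Δ-convergent subsequence of $\{z_n\}$ has a further subsequence along which either $\lambda_n\le\mu$ for some $\mu$, or $\lambda_n\to\infty$. In the first case, $d(x_n,z_n)\le E_\mu(x_n)\to0$. In the second, $f(z_n)\le d(x_1,C)^2/(2\lambda_n)\to0$. In both cases the Δ-limit belongs to $C$. □

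**Theorem 3.3.** *If (A) and (B) hold, then $d(x_n,z_n)\to0$. Consequently, $\{x_n\}$ and $\{z_n\}$ Δ-converge to a common minimizer of $f$.*

*Proof.* Choose $c>0$ with $L=\sup_nL_n(c)<\infty$. Put $\mu_n=\tau_n(c/2)$ and $\varepsilon_n=E_{\mu_n}(x_n)$. For large $n$ we have $W_n(\mu_n)=c/2$, while $W_m(\mu_n)\to0$ for fixed $m$. Thus (3.4) gives $\limsup_n\varepsilon_n^2\le2R_m/c$ for every $m$, so $\varepsilon_n\to0$.

Let $\varphi(n)$ be the least $k$ with $W_k(\mu_n)>c$. Then $\varphi(n)>n$ and $W_{\varphi(n)}(\mu_n)\le c+1$. We claim that
$$d(x_n,x_{\varphi(n)})\to0.\tag{3.5}$$
Fix $n$, and put $w=J_{\mu_nf}x_n$ and $D_k=\max\{d(x_k,w),\varepsilon_n\}$. By (3.1), $D_n=\varepsilon_n$ and $2\mu_nf(w)\le\varepsilon_n^2$.

Let $n\le k<\varphi(n)$. If $\lambda_k\le\mu_n$, then (3.3) gives $D_{k+1}^2\le D_k^2+t_k(\lambda_k/\mu_n)\varepsilon_n^2$. Since $D_k\ge\varepsilon_n$, it follows that
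$$D_{k+1}\le D_k+t_k(\lambda_k/\mu_n)\varepsilon_n.$$
If $\lambda_k>\mu_n$, we use $D_{k+1}\le D_k+t_kd(x_k,z_k)$ instead. The sum of $t_k\lambda_k/\mu_n$ over indices of the first kind is at most $c+1$, and so is the sum of $t_k$ over those of the second kind. By the Cauchy–Schwarz inequality,
$$d(x_n,x_{\varphi(n)})\le\varepsilon_n+D_{\varphi(n)}\le(c+3)\varepsilon_n+\sqrt{(c+1)R_n}.$$
This proves (3.5).

For $n\le k<\varphi(n)$, we have $W_k(\mu_n)\le c$ and hence $\tau_k(c)\le\mu_n$. Therefore
$$\sum_{k=n}^{\varphi(n)-1}t_k\min\Big\{1,\frac{\lambda_k}{\tau_k(c)}\Big\}\ge W_{\varphi(n)}(\mu_n)-W_n(\mu_n)>\frac c2.$$
Fix an integer $N>2L/c$, and let $l=\varphi^N(n)$, where $\varphi^N$ is the $N$th iterate. If $\tau_l(c)<\lambda_n$, then $N$ applications of the last estimate give $L_n(c)>L$, which is impossible. Thus $\lambda_n\le\tau_l(c)\le\mu_l$, and
$$d(x_n,z_n)\le E_{\lambda_n}(x_n)\le E_{\mu_l}(x_n)\le\varepsilon_l+d(x_n,x_l).$$
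Since $N$ is fixed, the right-hand side tends to zero by (3.5). The last assertion follows from Lemma 3.2. □

## 4. Bounds for the cluster points of the resolvent sequence

We now drop (B). The better constant in Hilbert spaces comes from comparing $z_n$ with a suitably chosen later iterate.

**Theorem 4.1.** *Suppose that (A) holds. Let $x_\infty$ and $r\le d(x_1,C)$ be as in Lemma 3.2, and let $z\in\omega_\Delta(\{z_n\})$.*

(i) *We have $d(z,x_\infty)\le r/2$.*

(ii) *If $X$ is a Hilbert space, then $\|z-x_\infty\|\le(\sqrt2-1)r$.*

*Proof.* By (2.3), $d(z_n,x_\infty)^2+d(z_n,x_n)^2\le d(x_n,x_\infty)^2$. Hence (2.1) gives
$$d\big(\tfrac12x_n\oplus\tfrac12x_\infty,z_n\big)^2\le\tfrac14d(x_n,x_\infty)^2.$$
Applying Lemma 2.2 along a subsequence on which $z_n$ Δ-converges to $z$, we obtain (i).

For (ii), translate so that $x_\infty=0$. In a Hilbert space, (2.3) implies
$$\langle x_n-z_n,y-z_n\rangle\le0\quad\text{whenever }f(y)\le f(z_n).\tag{4.1}$$
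In particular,
$$\|z_n\|^2\le\langle x_n,z_n\rangle.\tag{4.2}$$
Put $\eta_n=\sqrt{R_n}+1/n$, and let $m=m(n)$ be the least integer $m\ge n$ such that
$$\langle x_n-z_n,x_m-z_n\rangle\le\eta_n.\tag{4.3}$$
It exists by (4.2), because $\{x_k\}$ converges weakly to $0$.

Let $n\le k<m$. If $f(z_n)\le f(z_k)$, then (2.3) gives $\|z_k-z_n\|\le\|x_k-z_n\|$, and so
$$\|x_{k+1}-z_n\|\le\|x_k-z_n\|.$$
Otherwise, (4.1) with $y=z_k$ and the minimality of $m$ give
$$\eta_n<\langle x_n-z_n,x_k-z_k\rangle\le M\|x_k-z_k\|,$$
where $M=d(x_1,C)$. In this case,
$$\|x_{k+1}-x_k\|=t_k\|x_k-z_k\|\le\frac M{\eta_n}t_k\|x_k-z_k\|^2.$$
Combining the two cases, we get
$$\|x_m-z_n\|\le\|x_n-z_n\|+MR_n/\eta_n\le\|x_n-z_n\|+M\sqrt{R_n}.$$
Both $\|x_n\|$ and $\|x_{m(n)}\|$ tend to $r$. Squaring therefore yields
$$\langle x_n,z_n\rangle\le\langle x_{m(n)},z_n\rangle+o(1).\tag{4.4}$$

Set $y_n=x_n+x_{m(n)}$, which converges weakly to $0$. From (4.2) and (4.4), and from (4.3), respectively, we obtain
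$$2\|z_n\|^2\le\langle y_n,z_n\rangle+o(1),\qquad \tfrac12\|y_n\|^2\le r^2+\langle y_n,z_n\rangle-\|z_n\|^2+o(1).$$
The number $\kappa=\sqrt2-1$ satisfies $1-\kappa^2=2\kappa$ and $\sqrt2\kappa-\kappa^2=\kappa$. Hence
$$\begin{aligned}\Big\|z_n-\frac{\kappa}{\sqrt2}y_n\Big\|^2&=\|z_n\|^2-\sqrt2\kappa\langle y_n,z_n\rangle+\frac{\kappa^2}2\|y_n\|^2\\&\le\kappa^2r^2+\kappa\big(2\|z_n\|^2-\langle y_n,z_n\rangle\big)+o(1)\\&\le\kappa^2r^2+o(1).\end{aligned}$$
Weak lower semicontinuity of the norm gives $\|z\|\le\kappa r$. □

## 5. Convex functions with divergent resolvent sequences

In this section we show that Theorem 4.1 is sharp whenever (B) fails. The failure of (B) lets the iterates follow a long chain of projections onto nested convex sets, while a resolvent computed at the start of the chain nearly projects onto its last set. We first extract the required time intervals.

**Lemma 5.1.** *Suppose that (A) holds and (B) fails. Let $0<\varepsilon<1$, $N\in\mathbb N$, and $M>0$. There are integers $M<m_0<\dots<m_N$ and numbers $\mu_1,\dots,\mu_N>M$ such that $\mu_N\le\varepsilon^2\lambda_{m_0}$ and*
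$$W_{m_{l-1}}(\mu_l)\le\varepsilon,\qquad W_{m_l}(\mu_l)-W_{m_{l-1}}(\mu_l)\ge1/\varepsilon\qquad(1\le l\le N).$$

*Proof.* The numbers $L_n(\varepsilon)$ are finite and unbounded. Choose $m_0>M$ with $\tau_{m_0}(\varepsilon)>M$ and $L_{m_0}(\varepsilon)>N(1+1/\varepsilon)$. Each term of this sum is at most $1$. We can therefore choose $N$ consecutive blocks of indices $m_{l-1}\le k<m_l$, each contributing between $1/\varepsilon$ and $1+1/\varepsilon$. They do not exhaust the sum, so $\tau_{m_N}(\varepsilon)<\lambda_{m_0}$.

Put $\mu_l=\tau_{m_{l-1}}(\varepsilon)$. Then $W_{m_{l-1}}(\mu_l)\le\varepsilon$. Since $\mu_l\le\tau_k(\varepsilon)$ on the $l$th block, the second displayed inequality also holds. Finally, $W_{m_N}(\mu_N)\ge1/\varepsilon$ and $W_{m_N}(\lambda_{m_0})\le\varepsilon$, so (2.4) gives $\mu_N\le\varepsilon^2\lambda_{m_0}$. □

Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of a Hadamard space with nonempty intersection $K$. Let $p_j\in K_j$, with $d(p_1,K)=1$. We call $\{(K_j,p_j)\}$ a *projection path* if, for every $j$ and every $\eta>0$, there are finitely many closed convex sets
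$$K_j\supset D_1\supset\dots\supset D_N=K_{j+1}\quad\text{with}\quad d(P_{D_N}\cdots P_{D_1}p_j,p_{j+1})\le\eta.\tag{5.1}$$

**Lemma 5.2.** *Suppose that (A) holds and (B) fails. Let $\{(K_j,p_j)\}$ be a projection path in a Hadamard space $X$, and let $\delta>0$. There are a continuous convex function $f\colon X\to\mathbb R$ with $\operatorname{argmin}_Xf=K$ and integers $n_1<n_2<\cdots$ such that the sequences (1.1) with $x_1=p_1$ satisfy*
$$d(x_{n_j},p_j)\le\delta,\qquad d(z_{n_j},P_{K_{j+1}}p_j)\le\delta\qquad(j\in\mathbb N).$$
*If $X$ is a Hilbert space, then $f$ is Fréchet differentiable with Lipschitz gradient.*

*Proof.* We begin with the construction of $f$. For each $j$, choose a chain (5.1) with $\eta=2^{-j-1}\delta$, and let $N_j$ be its length. Put $i_1=0$ and $i_{j+1}=i_j+N_j$. Enumerate the sets $D_1,\dots,D_{N_j}$ of the $j$th chain as $C_i$ with $i_j<i\le i_{j+1}$. Then $\{C_i\}$ decreases to $K$, and $C_{i_{j+1}}=K_{j+1}$. Set $u_0=p_1$ and $u_i=P_{C_i}u_{i-1}$. Nonexpansiveness gives
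$$d(u_{i_j},p_j)\le\delta/2.\tag{5.2}$$

Choose $\varepsilon_j\in\,]0,1/2]$ with $S=\sum_jN_j\varepsilon_j\le\delta/14$. Apply Lemma 5.1 successively for $j=1,2,\dots$, with $\varepsilon=\varepsilon_j$ and $N=N_j$. For $i=i_j+l$ with $1\le l\le N_j$, denote the resulting $m_{l-1}$ by $a_i$, renumber the resulting $\mu_l$ as $\mu_i$, and put $\eta_i=\varepsilon_j$. Also put $n_j=m_0=a_{i_j+1}$. In the next application, take $M$ larger than both the current $m_N$ and $\lambda_{n_j}/\varepsilon_j$.

The sequence $\{a_i\}$ is then increasing, $\sum_i\eta_i=S$, and
$$W_{a_i}(\mu_i)\le\eta_i,\qquad W_{a_{i+1}}(\mu_i)-W_{a_i}(\mu_i)\ge1/\eta_i,\tag{5.3}$$
$$\mu_{i_{j+1}}\le\varepsilon_j^2\lambda_{n_j},\qquad\lambda_{n_j}\le\varepsilon_j\mu_{i_{j+1}+1}.\tag{5.4}$$
By (5.3) and (2.4) with $\varepsilon=1/2$, we have $\mu_{i+1}\ge4\mu_i$. Define
$$f=\sum_{l=1}^\infty\frac{d(\cdot,C_l)^2}{2\mu_l},\qquad f_i=\sum_{l=1}^i\frac{d(\cdot,C_l)^2}{2\mu_l},\qquad f_0=0.$$
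The series converges uniformly on bounded sets. Thus $f$ is continuous and convex, and its set of minimizers is $K$. In a Hilbert space, the series of gradients $\sum_l(I-P_{C_l})/\mu_l$ also converges uniformly on bounded sets, and its sum is Lipschitz.

We next compare the resolvents of $f$ and $f_i$. Let $U$ be the closed unit ball about $P_Kp_1$. It is convex and is invariant under all $P_{C_i}$ and all resolvents of $f$ and $f_i$. On $U$, the function $g=f-f_i$ is Lipschitz with constant $\sum_{l>i}1/\mu_l\le2/\mu_{i+1}$. For $x\in U$, put $w=J_{\lambda f}x$ and $w'=J_{\lambda f_i}x$. Adding two instances of (2.3) gives $d(w,w')^2\le\lambda(g(w')-g(w))$. Since also $d(w,w')\le2$, we obtain
$$d(J_{\lambda f}x,J_{\lambda f_i}x)\le2\min\{1,\lambda/\mu_{i+1}\}\qquad(x\in U,\ i\ge0).\tag{5.5}$$

We now follow the iterates. Fix $i\ge1$ and define
$$y_{a_i}=u_{i-1},\qquad y_{k+1}=\alpha_ky_k\oplus t_kJ_{\lambda_kf_i}y_k\qquad(a_i\le k<a_{i+1}).$$
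By (2.2), nonexpansiveness, and (5.5),
$$d(x_{k+1},y_{k+1})\le d(x_k,y_k)+2t_k\min\{1,\lambda_k/\mu_{i+1}\}.$$
Hence (5.3) gives
$$d(x_{a_{i+1}},y_{a_{i+1}})\le d(x_{a_i},u_{i-1})+2\eta_{i+1}.\tag{5.6}$$
The same comparison with $f_0$ for $1\le k<a_1$ gives $d(x_{a_1},u_0)\le2\eta_1$.

The points $y_k$ can be computed explicitly. The function $f_{i-1}$ vanishes on $[u_{i-1},u_i]$, and every point $y$ of this segment satisfies $P_{C_i}y=u_i$. Put $s=\lambda/\mu_i$. For any $w\in X$, the inequality $d(y,w)+d(w,C_i)\ge d(y,u_i)$ implies
$$d(y,w)^2+2\lambda f_i(w)\ge d(y,w)^2+s\,d(w,C_i)^2\ge\frac s{1+s}d(y,u_i)^2.$$
Equality holds throughout at the point of $[y,u_i]$ at distance $d(y,u_i)/(1+s)$ from $u_i$. This point is therefore $J_{\lambda f_i}y$. It follows that the $y_k$ stay on $[u_{i-1},u_i]$ and
$$d(y_{k+1},u_i)=\Big(1-\frac{t_k\lambda_k}{\lambda_k+\mu_i}\Big)d(y_k,u_i).$$
We have $d(u_{i-1},u_i)\le1$ and $\lambda/(\lambda+\mu)\ge\frac12\min\{1,\lambda/\mu\}$. By (5.3),
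$$d(y_{a_{i+1}},u_i)\le e^{-1/(2\eta_i)}\le2\eta_i.$$
Together with (5.6), this gives $d(x_{a_{i+1}},u_i)\le4S$ for all $i\ge0$. In particular,
$$d(x_{n_j},u_{i_j})\le4S.\tag{5.7}$$

It remains to locate $z_{n_j}$. Write
$$i=i_{j+1},\quad\lambda=\lambda_{n_j},\quad u=u_{i_j},\quad q=P_{C_i}u,\quad w=J_{\lambda f_i}u,\quad h=d(w,C_i).$$
Since $d(u,q)\le1$ and $d(u,q)-d(u,w)\le h$, we have $d(u,q)^2-d(u,w)^2\le2h$. Using (2.3), $f_i(q)=0$, and (5.4), we get
$$d(w,q)^2\le2h-\frac\lambda{\mu_i}h^2\le\frac{\mu_i}\lambda\le\varepsilon_j^2.$$
By (5.4), (5.5), and (5.7),
$$d(z_{n_j},q)\le d(x_{n_j},u)+d(J_{\lambda f}u,w)+d(w,q)\le4S+3\varepsilon_j\le\delta/2.$$
Finally, (5.2) gives $d(q,P_{K_{j+1}}p_j)\le\delta/2$, which proves the estimate for $z_{n_j}$. The estimate for $x_{n_j}$ follows from (5.2) and (5.7). □

We need two projection paths. The first realizes equality in the inequalities used for Theorem 4.1 (ii).

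**Lemma 5.3.** *There is a projection path $\{(K_j,p_j)\}$ in $\ell^2$ such that $\{p_j\}$ converges weakly to $0$ and a subsequence of $\{P_{K_{j+1}}p_j\}$ converges weakly to a vector of norm $\sqrt2-1$.*

*Proof.* Label an orthonormal basis as $b,e_j,e_j',e_j''$ $(j\in\mathbb N)$. Put
$$\kappa=\sqrt2-1,\qquad\rho=\sqrt{(1+\kappa)/2},\qquad\sigma=\sqrt{(1-\kappa)/2}.$$
Define
$$\gamma_j(\theta)=\rho e_j+\sigma(\cos\theta\,e_j'+\sin\theta\,e_j'')\qquad(0\le\theta\le\pi),$$
$$v_j=\gamma_j(0),\qquad v_j'=\gamma_j(\pi),\qquad w_j=\frac\kappa\rho e_j+\kappa b.$$
The vectors $\gamma_j(\theta)$ have norm $1$, and
$$\langle v_j,v_j'\rangle=\langle v_j,w_j\rangle=\langle v_j',w_j\rangle=\|w_j\|^2=\kappa.\tag{5.8}$$

In this proof, "cone" means closed convex cone. Let $G_j$ be the cone generated by $b$ and all $e_l$ and $\gamma_l(\theta)$ with $l\ge j$ and $0\le\theta\le\pi$. Let $G_j'$ be the cone generated by $G_{j+1}$, $v_j'$, and $w_j$. Then $G_j\supset G_j'\supset G_{j+1}$. The intersection of these cones is $\{sb:s\ge0\}$, which has distance $1$ from $v_1$. We claim that
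$$(G_1,v_1),\ (G_1',v_1'),\ (G_2,v_2),\ (G_2',v_2'),\ \dots$$
is a projection path.

To pass from $v_j$ to $v_j'$, let $D(\theta)$ be the cone generated by $G_{j+1}$, $e_j$, and $\gamma_j([\theta,\pi])$. These cones decrease with $\theta$ and lie between $G_j$ and $G_j'$. The cone $D(\theta)$ is contained in the half-space
$$\{y:\langle\sin\theta\,e_j'-\cos\theta\,e_j'',y\rangle\le0\}.$$
Let $s\in[0,1]$ and $0<h\le\min\{\theta,\pi/2\}$. The projection of $(1-s)\rho e_j+s\gamma_j(\theta-h)$ onto this half-space is
$$(1-s\cos h)\rho e_j+(s\cos h)\gamma_j(\theta).$$
This point belongs to $D(\theta)$, so it is also the projection onto $D(\theta)$. With $h=\pi/N$ and $N\ge2$, successive projections onto $D(h),\dots,D(Nh)$ therefore take $v_j$ to
$$(1-\cos^Nh)\rho e_j+(\cos^Nh)v_j'.$$
This tends to $v_j'$ as $N\to\infty$. A final projection onto $G_j'$ does not increase the distance to $v_j'$.

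To pass from $v_j'$ to $v_{j+1}$, put $\beta(\theta)=\cos\theta\,v_j'+\sin\theta\,v_{j+1}$ for $0\le\theta\le\pi/2$. Let $D'(\theta)$ be the cone generated by $G_{j+1}$ and $\beta([\theta,\pi/2])$. These cones are contained in $G_j'$ and decrease to $D'(\pi/2)=G_{j+1}$. Every $y\in G_{j+1}$ satisfies $\langle v_j',y\rangle=0$. It also satisfies $\langle v_{j+1},y\rangle\ge0$, because $\langle v_{j+1},\gamma_{j+1}(\cdot)\rangle\ge\rho^2-\sigma^2>0$. Hence
$$D'(\theta)\subset\{y:\langle\sin\theta\,v_j'-\cos\theta\,v_{j+1},y\rangle\le0\}.$$
As before, $P_{D'(\theta)}(s\beta(\theta-h))=(s\cos h)\beta(\theta)$ for $s\ge0$ and $0<h\le\theta$. Thus $N$ steps with $h=\pi/(2N)$ take $v_j'$ to $(\cos^Nh)v_{j+1}$, which tends to $v_{j+1}$. The claim follows.

By (5.8), $v_j-w_j$ is orthogonal to $v_j'$ and $w_j$. For $y\in G_{j+1}$, we have $\langle v_j-w_j,y\rangle=-\kappa\langle b,y\rangle\le0$. Therefore $P_{G_j'}v_j=w_j$. Finally, $v_j$ and $v_j'$ converge weakly to $0$, whereas $w_j$ converges weakly to $\kappa b$. □

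The second path lies in a space with branching geodesics.

**Lemma 5.4.** *There are a Hadamard space $X_*$ and a projection path $\{(K_j,p_j)\}$ in it such that $\{p_j\}$ Δ-converges to a point $p$ and a subsequence of $\{P_{K_{j+1}}p_j\}$ Δ-converges to a point $q$ with $d(p,q)=1/2$.*

*Proof.* In $\mathbb R^2$, put $\nu_j=(-1,1)/\sqrt2$ for odd $j$ and $\nu_j=(0,1)$ for even $j$. Let $H_j=\{v:\langle v,\nu_j\rangle\le0\}$, with boundary line $\ell_j$. Form a Hadamard space $Y_j$ by gluing $H_j$ to the Euclidean wedge $\ell_j\times[0,\infty[^2$ along its edge $\ell_j\times\{(0,0)\}$. For $0\le\theta\le\pi/2$, define an isometric embedding $\iota_j^\theta\colon\mathbb R^2\to Y_j$ by
$$\iota_j^\theta(v)=v\quad(v\in H_j),\qquad\iota_j^\theta(u+s\nu_j)=(u,s\cos\theta,s\sin\theta)\quad(u\in\ell_j,\ s\ge0).$$

Starting from disjoint copies of these spaces, glue $Y_{j+1}$ to $Y_1\cup\dots\cup Y_j$ by identifying $\iota_{j+1}^0(v)$ with $\iota_j^{\pi/2}(v)$ for all $v\in\mathbb R^2$. By Lemma 2.3, this produces an increasing sequence of Hadamard spaces. Their union is CAT(0), and we let $X_*$ be its completion.

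Write $F_j=\iota_j^0(\mathbb R^2)$, so that $Y_j$ contains $F_j$ and $F_{j+1}$. A segment from $Y_1\cup\dots\cup Y_{l-1}$ to $Y_l$ must meet their intersection $F_l$. Induction gives the following property.

(∗) If $x\in Y_i$, $y\in Y_l$, and $i<l$, then $[x,y]$ passes in order through points $a_k\in F_k$, $k=i+1,\dots,l$, which need not be distinct.

Define
$$S_j(\theta)=\bigcup_{\theta\le\theta'\le\pi/2}\iota_j^{\theta'}(\mathbb R^2),\qquad D_j(\theta)=\overline{S_j(\theta)\cup\bigcup_{l>j}Y_l}.$$
The set $S_j(\theta)$ is the union of $H_j$ and a convex subwedge with the same edge. It is closed and convex, and it contains $F_{j+1}$. By (∗), $D_j(\theta)$ is convex, and on $Y_j$ the projections onto $D_j(\theta)$ and $S_j(\theta)$ agree. A Euclidean computation in the wedge now gives
$$P_{D_j(\theta+h)}\,\iota_j^\theta(u+s\nu_j)=\iota_j^{\theta+h}\big(u+(s\cos h)\nu_j\big)\tag{5.9}$$
for $u\in\ell_j$, $s\ge0$, and $0\le\theta\le\theta+h\le\pi/2$.

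Put $K_j=D_j(0)$ and $p_j=\iota_j^0(0,1)$. Then $K_{j+1}=D_j(\pi/2)$. Applying (5.9) $N$ times with $h=\pi/(2N)$, for large $N$, verifies (5.1). A single application with $h=\pi/2$ gives
$$P_{K_{j+1}}p_j=\iota_j^0(\tfrac12,\tfrac12)\qquad(j\text{ odd}).\tag{5.10}$$

Let $V=H_1\cap H_2\subset\mathbb R^2$. For $v\in V$, the point $\iota_j^\theta(v)$ is independent of $j$ and $\theta$. We may thus regard $V$ as a closed subset of every $K_j$. We show that $\bigcap_jK_j=V$.

Write $s^+=\max\{s,0\}$. By (5.9) and the symmetry of the wedge,
$$d(\iota_j^0(v),F_{j+1})=d(\iota_j^{\pi/2}(v),F_j)=\langle v,\nu_j\rangle^+.$$
Since $\langle\nu_1,\nu_2\rangle>0$, we also have $v-\langle v,\nu_1\rangle^+\nu_1-\langle v,\nu_2\rangle^+\nu_2\in V$ for all $v\in\mathbb R^2$. Take $x\in Y_i$ and $y\in Y_l$ with $l\ge i+3$. In (∗), write $a_{i+2}=\iota_{i+1}^{\pi/2}(v)=\iota_{i+2}^0(v)$. Then
$$d(a_{i+2},V)\le\langle v,\nu_1\rangle^++\langle v,\nu_2\rangle^+\le d(a_{i+1},a_{i+2})+d(a_{i+2},a_{i+3})\le d(x,y).$$
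Hence $d(y,V)\le2d(x,y)$. By continuity, this holds for all $y\in K_{i+3}$. If $y\in\bigcap_jK_j$, it holds for every $x$ in the dense set $\bigcup_iY_i$, so $y\in V$.

Thus $\bigcap_jK_j=V$. As $d(p_1,V)=1$, we have a projection path.

Fix $v\in\mathbb R^2$. By Lemma 2.1 (iii), all Δ-cluster points of the bounded sequence $\{\iota_j^0(v)\}$ lie in $V$. For $w\in V$, we have $d(\iota_j^0(v),w)=|v-w|$ for every $j$. By Lemma 2.1 (ii), the sequence Δ-converges, and its limit must be the Euclidean nearest point to $v$ in $V$. Hence $\{p_j\}$ Δ-converges to $p=(0,0)$, and the sequence (5.10) Δ-converges to $q=(1/2,0)$. □

**Theorem 5.5.** *Let $\alpha_n\in[0,1[$ and $\lambda_n>0$ satisfy (A) but not (B), and let $0<\delta<\sqrt2-1$.*

(i) *There are a convex function $f\colon\ell^2\to\mathbb R$ with Lipschitz gradient and a point $x_1$ with $d(x_1,\operatorname{argmin}f)=1$ such that $\{x_n\}$ converges weakly to a minimizer $x_\infty$, while $\{z_n\}$ has a weak cluster point $z$ with*
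$$\|z-x_\infty\|\ge\sqrt2-1-\delta.$$

(ii) *There are a continuous convex function $f\colon X_*\to\mathbb R$ and a point $x_1$ with $d(x_1,\operatorname{argmin}f)=1$ such that $\{x_n\}$ Δ-converges to a minimizer $x_\infty$, while $\{z_n\}$ has a Δ-cluster point $z$ with*
$$d(z,x_\infty)\ge\tfrac12-\delta.$$

*In neither case is $\{z_n\}$ Δ-convergent.*

*Proof.* Take the projection path of Lemma 5.3 or Lemma 5.4, respectively, and denote the two limits in that lemma by $p$ and $q$. Apply Lemma 5.2 with $\delta/2$ in place of $\delta$. By Lemma 3.2, $\{x_n\}$ Δ-converges to a minimizer $x_\infty$.

Choose a subsequence of indices $j$ along which $P_{K_{j+1}}p_j$ Δ-converges to $q$ and $z_{n_j}$ Δ-converges to some $z$. Lemma 2.2 with $s=1$ gives $d(x_\infty,p)\le\delta/2$ and $d(z,q)\le\delta/2$. Thus $d(z,x_\infty)\ge d(p,q)-\delta>0$. Since $x_\infty$ is also a Δ-cluster point of $\{z_n\}$ by Lemma 3.2, this sequence is not Δ-convergent. □

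**Remark 5.6.** By Theorem 4.1, the sequence $\{x_n\}$ cannot converge strongly in any such example. In particular, under (A) the resolvent sequence always converges when $X$ is locally compact and $f$ has a minimizer.

## 6. The exact coefficient condition

We can now determine how far the coefficient assumptions of Theorem 1.2 can be weakened.

**Theorem 6.1.** *For sequences $\alpha_n\in[0,1[$ and $\lambda_n>0$, the following are equivalent.*

(i) *For every Hadamard space $X$, every $f\in\Gamma_0(X)$ having a minimizer, and every $x_1\in X$, the two sequences (1.1) Δ-converge to a common minimizer.*

(ii) *For every convex function on $\ell^2$ having a Lipschitz gradient and a minimizer, and every $x_1\in\ell^2$, the two sequences (1.1) converge weakly to minimizers.*

(iii) *Conditions (A) and (B) hold.*

*Proof.* Theorem 3.3 shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii). For $f=\frac12\|\cdot\|^2$ and $x_1\ne0$, we have
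$$x_{n+1}=\prod_{k=1}^n\Big(1-\frac{t_k\lambda_k}{1+\lambda_k}\Big)x_1.$$
All factors lie in $]0,1[$, and the product must tend to zero. Hence $\sum_kt_k\lambda_k/(1+\lambda_k)=\infty$, which is equivalent to (A). Condition (B) now follows from Theorem 5.5 (i). □

Theorems 3.3, 4.1, and 5.5 together give the following dichotomy.

**Corollary 6.2.** *Fix coefficients satisfying (A). Take the supremum of $d(z,x_\infty)$ over all spaces $X$ in the class indicated below, all $f\in\Gamma_0(X)$ having a minimizer, all $x_1$ with $d(x_1,\operatorname{argmin}_Xf)=1$, and all $z\in\omega_\Delta(\{z_n\})$. Its value is as follows.*

| Class | (B) holds | (B) fails |
|---|---|---|
| Hilbert spaces | $0$ | $\sqrt2-1$ |
| Hadamard spaces | $0$ | $1/2$ |

Conditions (A) and (B) are easy to verify for regular coefficients.

**Corollary 6.3.** *Statement (i) of Theorem 6.1 holds in each of the following cases.*

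(i) *$\sup_n\alpha_n<1$ and $\sum_n(1-\alpha_n)\lambda_n=\infty$.*

(ii) *$\{\lambda_n\}$ is bounded and $\sum_n(1-\alpha_n)\lambda_n=\infty$.*

(iii) *$\{\lambda_n\}$ is nondecreasing and $\sum_n(1-\alpha_n)=\infty$.*

*Proof.* Condition (A) is immediate in each case.

In case (i), take $0<c<\inf_nt_n$. Then $W_{n+1}(\lambda_n)\ge t_n>c$, so $\tau_{n+1}(c)>\lambda_n$ and $L_n(c)\le1$.

In case (ii), $L_n(1)=0$ for large $n$, because $\tau_n(1)\to\infty$.

In case (iii), suppose that the sum $L_n(1)$ is nonempty, and let $m$ be its last index. Monotonicity gives $\sum_{k=n}^{m-1}t_k\le W_m(\lambda_n)\le1$. Hence $L_n(1)\le2$. □

**Remark 6.4.** Case (i) is the theorem of Kimura and Kohsaka quoted as Theorem 1.2. By cases (ii) and (iii), coefficients satisfying (A) can violate (B) only if $\{\lambda_n\}$ is unbounded and not monotone.

**Example 6.5.** Let $\alpha_n=n/(n+1)$. In a Hilbert space, $x_{n+1}$ is then the arithmetic mean of $x_1,z_1,\dots,z_n$. Let $Q=\{2^j:j\in\mathbb N\}$. Put $\lambda_n=n+1$ for $n\notin Q$, and let $\lambda_n>0$ be arbitrary for $n\in Q$. Then (A) holds, and *(B) holds if and only if $\{\lambda_n/n\}$ is bounded.*

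To see this, it suffices to consider $0<c<1$, since $L_n(c)$ is nondecreasing in $c$. As $\sum_{k\in Q}t_k<\infty$, the contribution of $Q$ to $W_n(\mu)$ tends to zero as $\mu\to\infty$, uniformly in $n$. Thus $W_n(sn)\to1/s$ for each $s\ge1$, and consequently $\tau_n(c)/n\to1/c$.

For large $n$, the index set of $L_n(c)$ therefore contains $\{k:n\le k<c\lambda_n/2\}$ and is contained in $\{k:n\le k<2c\lambda_n\}$. Each term with $k\notin Q$ equals $1/\tau_k(c)$ and lies between $c/(2k)$ and $2c/k$. The terms with $k\in Q$ have a bounded total, and $\sum_{k\in Q}1/k<\infty$. Comparison with the harmonic series proves the assertion.

In particular, if $\lambda_n=n^2$ on $Q$, then $\lambda_n\to\infty$ and every coefficient assumption of Theorem 1.2 except $\sup_n\alpha_n<1$ is satisfied. The iterates Δ-converge to a minimizer whenever one exists, but Theorem 5.5 shows that their resolvents need not Δ-converge.
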